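# From the pseudo-Lipschitz\* property to the Aubin property for one-parameter linear inequality systems: the sharp exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear inequality systems whose data depend on one real parameter and are definable in an o-minimal structure (for instance, semialgebraic). No constraint qualification is assumed. For finitely many constraints with coefficients differentiable at the nominal parameter, the Lipschitz modulus of the feasible set mapping equals its Lipschitz lower semicontinuity-star modulus. For infinitely many constraints, Lipschitz lower semicontinuity-star together with calmness implies the Aubin property of Hölder order $2/3$, whatever the dimension and the degree of the data. The order improves to $1$ if the nominal feasible set is locally polyhedral. For every other closed convex semialgebraic nominal set, $2/3$ is the best order that can be guaranteed. It is also optimal for polynomial systems in three variables whose left-hand side moves along a line.

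*Keywords:* Variational analysis, Lipschitz lower semicontinuity, Aubin property, Hölder stability, Semi-infinite systems, O-minimal structures

## 1. Introduction

We consider linear inequality systems perturbed along a curve. Their feasible set mapping is

$$\mathcal G(\theta):=\{x\in\mathbb R^n\mid a_t(\theta)'x\le b_t(\theta),\ t\in T\},\tag{1}$$

where $\theta$ is a real parameter with nominal value $0$, the index set $T$ may be infinite, and the prime denotes transposition. We ask how much stability between two perturbed systems follows from comparing each of them with the nominal one.

The question comes from Cánovas, Gisbert, Henrion and Parra [2]. They introduced *Lipschitz lower semicontinuity-star* (Lipschitz-lsc\*), which lies between Lipschitz lower semicontinuity (Lipschitz-lsc) and the Aubin property. For bounded left-hand side coefficients, they proved that the three moduli coincide under full perturbations, under right-hand side (RHS) perturbations and, away from the origin, under left-hand side (LHS) perturbations. For finite $T$, the Lipschitz-lsc\* and Lipschitz moduli agree at the origin as well. In those frameworks every row can be perturbed freely, and stability away from the origin amounts to the strong Slater condition. Along a prescribed curve a system can be stable without that condition, so their arguments no longer apply.

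We determine what remains of this equality for (1) when the data are definable in an o-minimal structure. This covers semialgebraic data, and analytic data on compact intervals. For infinite $T$, Lipschitz-lsc\* has to be accompanied by calmness (Example 1). The combination is Klatte's *pseudo-Lipschitz\** property [6]. For definable data we prove the following.

- If $T$ is finite and the coefficients are differentiable at $0$, the Lipschitz and Lipschitz-lsc\* moduli coincide (Theorem 2).
- If $\mathcal G(0)$ is locally polyhedral, the Lipschitz modulus is the larger of the calmness and Lipschitz-lsc\* moduli (Theorem 1).
- In general, the pseudo-Lipschitz\* property implies the Aubin property of order $2/3$. Its version of order $q\in(0,2]$ gives the order $2q/(q+2)$ (Theorem 3).
- These orders are optimal for *every* closed convex semialgebraic nominal set that is not locally polyhedral (Theorem 4). The order $2/3$ is also optimal for LHS perturbations along lines in $\mathbb R^3$ (Theorem 5).

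The closest earlier results are the following. Lee and Pham [9] show that a continuous semialgebraic multifunction with closed graph and locally closed domain has the Aubin property of some order, which depends on the multifunction. Daniilidis and Drusvyatskiy [3] prove that the *talweg function* of a definable moving set, essentially its largest Lipschitz modulus on a bounded region, is integrable. In our interpolation argument, their bound would give the order $1/2$. For convex values and under the pseudo-Lipschitz\* property, we obtain square integrability and the order $2/3$. For finitely many constraints, Bednarczuk and Rutkowski [1] study the Aubin property under a relaxed constant rank condition, which is not needed here.

Three ideas in the proofs are borrowed. Reading the Aubin property off the distance function is due to Rockafellar [11]. Following a definable curve of nearly worst points is the method of Kurdyka [7] and of [3]. The Taylor estimate in Section 4 is the one behind Landau's inequality [8].

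## 2. Definitions, examples and preparatory lemmas

### 2.1. Lipschitz and Hölder properties

The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and closed balls $\mathbb B_\varepsilon(x)$. In the examples the norm is Euclidean. A dot denotes differentiation of a function of one variable.

Let $\mathcal G$ be a closed-valued multifunction from an open interval around $0$ to $\mathbb R^n$, and let $\bar x\in\mathcal G(0)$. For $\kappa,\varepsilon>0$ and parameters in $[-\varepsilon,\varepsilon]$, consider the estimates

$$d(\bar x,\mathcal G(\theta))\le\kappa|\theta|,\tag{2}$$

$$d(x,\mathcal G(\theta))\le\kappa|\theta|^q\quad\forall x\in\mathcal G(0)\cap\mathbb B_\varepsilon(\bar x),\tag{3}$$

$$d(x,\mathcal G(0))\le\kappa|\theta|^q\quad\forall x\in\mathcal G(\theta)\cap\mathbb B_\varepsilon(\bar x),\tag{4}$$

$$d(x,\mathcal G(\theta_2))\le\kappa|\theta_1-\theta_2|^\gamma\quad\forall x\in\mathcal G(\theta_1)\cap\mathbb B_\varepsilon(\bar x).\tag{5}$$

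**Definition 1.** For $q=\gamma=1$, the validity of (2), (3), (4) or (5) for some $\kappa,\varepsilon$ defines, respectively, the *Lipschitz-lsc*, *Lipschitz-lsc\**, *calmness* and *Aubin* properties at $(0,\bar x)$. The infima of the admissible $\kappa$ are the moduli $\operatorname{liplsc}\mathcal G$, $\operatorname{liplsc}^*\mathcal G$, $\operatorname{clm}\mathcal G$ and $\operatorname{lip}\mathcal G$. They are taken at $(0,\bar x)$ unless another point is shown.

**Definition 2.** $\mathcal G$ is *pseudo-Hölder\* of order $q$* at $(0,\bar x)$ if (3) and (4) hold for some $\kappa,\varepsilon$. For $q=1$ it is called *pseudo-Lipschitz\**. It has the *Aubin property of order $\gamma$* if (5) holds for some $\kappa,\varepsilon$.

Clearly,

$$\operatorname{liplsc}\mathcal G\le\operatorname{liplsc}^*\mathcal G\le\operatorname{lip}\mathcal G,\qquad \operatorname{clm}\mathcal G\le\operatorname{lip}\mathcal G.\tag{6}$$

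If $x\in\mathbb B_{\varepsilon/2}(\bar x)$, every nearest point to $x$ in $\mathcal G(0)$ lies in $\mathbb B_\varepsilon(\bar x)$. Hence (3) and (4) give

$$d(x,\mathcal G(\theta_2))\le\kappa(|\theta_1|^q+|\theta_2|^q)\quad\forall x\in\mathcal G(\theta_1)\cap\mathbb B_{\varepsilon/2}(\bar x).\tag{7}$$

A set is *polyhedral at* $\bar x$ if it coincides with a convex polyhedron near $\bar x$.

### 2.2. Definable data and the role of the assumptions

*Definable* refers to a fixed o-minimal structure on the real field; see [4, 12]. The reader may replace this word by *semialgebraic* throughout. A multifunction is definable if its graph is. This holds for (1) whenever $T\subset\mathbb R^m$ and $(\theta,t)\mapsto(a_t(\theta),b_t(\theta))$ are definable. We use the following standard facts.

- **(D1)** A definable $g:(0,\varepsilon)\to\mathbb R$ is $\mathcal C^2$, and constant or strictly monotone, on a smaller interval $(0,\varepsilon_0)$. Its derivatives are definable. So $g$ and $\dot g$ have limits in $[-\infty,\infty]$ at $0$. By l'Hôpital's rule, $g(\theta)/\theta\to c\in\mathbb R$ implies $\dot g\to c$.
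- **(D2)** A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.
- **(D3)** A definable function on an open set is $\mathcal C^2$ on an open definable subset of full measure. A definable subset of $\mathbb R$ of measure zero is finite, and so is a discrete definable subset of $\mathbb R^n$.
- **(D4)** A positive semialgebraic function $\rho$ on $(0,\varepsilon)$ satisfies $\rho(s)\ge s^N$ near $0$, for some integer $N\ge1$.

The next examples explain why we assume calmness, a single parameter, definability and convex values.

**Example 1.** For rational $p\in(1,2]$, take the family $\{(t-\theta)x\le|t|^p,\ t\in[-1,1]\}$ from [2, Example 4], with $\bar x=0$. For small $\theta$, its feasible set is the interval with endpoints $0$ and $\operatorname{sign}(\theta)\,p^p(p-1)^{1-p}|\theta|^{p-1}$. Thus $\operatorname{liplsc}^*\mathcal G=0$, while the Aubin property fails for every order above $p-1$. So Lipschitz-lsc\* alone guarantees no fixed order. For $p=2$ we get $\operatorname{clm}\mathcal G=\operatorname{lip}\mathcal G=4$.

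**Example 2.** The system $\{\pm x\le\alpha^2,\ \beta x\le0\}$, with two parameters $(\alpha,\beta)$, satisfies the analogues of (3) and (4) with $q=2$ at the origin. The point $\alpha^2$ is feasible for $(\alpha,0)$, but its distance from the feasible set is $\alpha^2$ for every $\beta>0$. So no Aubin property of any order holds. Substituting $\alpha=\theta$ and $\beta=e^{-1/\theta^2}\sin(1/\theta)$ gives the same failure with one parameter and $\mathcal C^\infty$, nondefinable, coefficients.

**Example 3.** For an integer $k\ge2$, the nonconvex-valued mapping $\mathcal G(\theta):=(\mathbb R\times\{0\})\cup\{(|\theta|^{1/k},\theta)\}$ is semialgebraic and pseudo-Lipschitz\* at the origin. The point $(s,s^k)\in\mathcal G(s^k)$ has distance $s^k$ from $\mathcal G((s+s^k)^k)$, and the two parameters differ by $O(s^{2k-1})$. Hence the Aubin order is at most $k/(2k-1)$, which tends to $1/2$.

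### 2.3. Two lemmas

All limits in this subsection are taken as $\theta\downarrow0$.

**Lemma 1.** *Let $g,\lambda,\mu$ be bounded definable real functions on $(0,\varepsilon)$.*

*(i) We have $\theta\dot g\to0$ and $\theta^2\ddot g\to0$, and $\theta|\ddot g|$ is integrable near $0$.*

*(ii) If $\lambda,\mu\ge0$ and $\lambda\mu/\theta\to c\in\mathbb R$, then $\lim\dot\lambda\mu\in[0,c]$.*

**Proof.** (i) By (D1), $\theta\dot g$ has a limit. A nonzero limit would make $g$ unbounded. Applying this to the bounded function $\theta\dot g$ gives $\theta\dot g+\theta^2\ddot g\to0$. Finally, $\theta\ddot g$ has constant sign near $0$ and is the derivative of the bounded function $\theta\dot g-g$.

(ii) If $\lambda\to0$, then $\lambda$ is nondecreasing near $0$, so $\dot\lambda\mu\ge0$. Otherwise $\mu/\theta$ is bounded, and $\dot\lambda\mu=(\theta\dot\lambda)(\mu/\theta)\to0$ by (i). Thus $\lim\dot\lambda\mu\ge0$, and by symmetry $\lim\lambda\dot\mu\ge0$. By (D1), these two limits add up to $c$. □

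Suppose now that the norm is definable, and that $\mathcal G$ is definable with nonempty closed convex values on $(0,\varepsilon)$. The function

$$f(\theta,x):=d(x,\mathcal G(\theta))$$

is definable, and it is convex and $1$-Lipschitz in $x$. Fix an open definable set $U\subset(0,\varepsilon)\times\mathbb R^n$ of full measure on which $f$ is $\mathcal C^1$. The next lemma expresses $\partial_\theta f$ as the normal velocity of a curve of feasible points.

**Lemma 2.** *(i) There is $\varepsilon_0>0$ with the following property. If $V\subset\mathbb R^n$ is open, $0<\theta_1<\theta_2<\varepsilon_0$, and $|\partial_\theta f|\le L$ on $U\cap([\theta_1,\theta_2]\times V)$, then*

$$|f(\theta_1,x)-f(\theta_2,x)|\le L(\theta_2-\theta_1)\quad\forall x\in V.$$

*(ii) Let $x(\cdot)$ be definable, with $(\theta,x(\theta))\in U$ for small $\theta>0$. Let $y(\theta)$ be a definable choice of a nearest point to $x(\theta)$ in $\mathcal G(\theta)$, and put $u(\theta):=\nabla_xf(\theta,x(\theta))$. Then, for small $\theta>0$, we have $\|u(\theta)\|_*\le1$ and*

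$$u(\theta)'(z-y(\theta))\le d(z,\mathcal G(\theta))\quad\forall z\in\mathbb R^n,\tag{8}$$

$$\partial_\theta f(\theta,x(\theta))=-u(\theta)'\dot y(\theta).\tag{9}$$

**Proof.** (i) The set of $\theta$ for which $\{x\mid(\theta,x)\in U\}$ is not dense is definable. By Fubini's theorem it has measure zero, so it is finite. Choose $\varepsilon_0\le\varepsilon$ such that $(0,\varepsilon_0)$ misses it. At each $\theta\in(0,\varepsilon_0)$, the function $f(\cdot,x)$ is continuous for a dense set of $x$. Since $f$ is $1$-Lipschitz in $x$, this holds for every $x$.

By Fubini's theorem again, $\{\theta\mid(\theta,x)\notin U\}$ is finite for almost every $x$. For such $x\in V$ the estimate follows from the mean value theorem, and it extends to $V$ by density.

(ii) The bound on $u$ is the Lipschitz property. Convexity gives $f(\theta,z)\ge\|x-y\|+u'(z-x)$ for all $z$. Taking $z=y$ shows that $u'(x-y)=\|x-y\|$, and (8) follows. Since $f(s,x(s))=\|x(s)-y(s)\|$, the function

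$$s\mapsto f(s,x(s))-u(\theta)'(x(s)-y(s))$$

is nonnegative and vanishes at $s=\theta$. Its derivative there, which equals $\partial_\theta f+u'\dot y$, is therefore zero. □

We also note that

$$\|y(\theta)-\bar x\|\le2\|x(\theta)-\bar x\|+d(\bar x,\mathcal G(\theta)).\tag{10}$$

Negative parameters are handled throughout by passing to $\theta\mapsto\mathcal G(-\theta)$.

## 3. Equality of moduli for polyhedral nominal sets

In the first theorem only the nominal set is assumed to be polyhedral.

**Theorem 1.** *Let $\mathcal G$ be definable with closed convex values, and let $\mathcal G(0)$ be polyhedral at $\bar x\in\mathcal G(0)$. Then*

$$\operatorname{lip}\mathcal G=\max\{\operatorname{clm}\mathcal G,\ \operatorname{liplsc}^*\mathcal G\}.\tag{11}$$

*Moreover, $\operatorname{liplsc}^*\mathcal G$ is either infinite or equal to $\operatorname{liplsc}\mathcal G$.*

**Proof.** For each $\eta>0$, the norm is within a factor $1+\eta$ of a polyhedral norm. Passing to that norm changes each modulus by at most the same factor. So we may assume that the norm is definable.

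By (6), only "$\le$" needs proof in (11), and we may assume that the maximum is finite. Let $\kappa$ exceed it, let $\varepsilon$ be such that (3) and (4) hold with $q=1$, and let $L>\kappa$. We claim that $|\partial_\theta f|\le L$ at all points of $U$ near $(0,\bar x)$.

Otherwise, curve selection and reparametrization by $\theta$ give a definable curve $x(\theta)\to\bar x$ with $(\theta,x(\theta))\in U$ and $|\partial_\theta f(\theta,x(\theta))|>L$. Take $y,u$ from Lemma 2, so that $|u'\dot y|>L$. By (10), $y\to\bar x$.

Let $z(\theta)$ be a definable nearest point to $y(\theta)$ in $\mathcal G(0)$. By (4), $\|y-z\|\le\kappa\theta$. By (D1), the limits $\bar u:=\lim u$ and $w:=\lim(y-z)/\theta$ exist, and

$$\dot y-\dot z\to w,\qquad|\bar u'w|\le\kappa.$$

Choose a cube $Q\subset\mathbb B_\varepsilon(\bar x)$, centered at $\bar x$, such that $\mathcal G(0)\cap Q$ is a polytope, with vertices $v_1,\dots,v_J$. For small $\theta$, write $z(\theta)=\sum_j\lambda_j(\theta)v_j$ with definable $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. By (8) and (3),

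$$\mu_j(\theta):=\kappa\theta-u(\theta)'(v_j-y(\theta))\ge0.$$

Since $\sum_j\lambda_j=1$ and $\sum_j\dot\lambda_j=0$,

$$\sum_j\frac{\lambda_j\mu_j}{\theta}=\kappa+\frac{u'(y-z)}{\theta}\to\kappa+\bar u'w,\qquad\sum_j\dot\lambda_j\mu_j=-u'\dot z.$$

Each term of the first sum is nonnegative and definable, so it has a finite limit. Lemma 1(ii) now yields $\lim(-u'\dot z)\in[0,\kappa+\bar u'w]$. Therefore

$$\lim u'\dot y=\bar u'w+\lim u'\dot z\in[-\kappa,\bar u'w]\subset[-\kappa,\kappa].$$

This contradicts $|u'\dot y|>L$ and proves the claim.

By the claim and Lemma 2(i), estimate (5) holds locally with $\gamma=1$ and constant $L$ when $\theta_1\theta_2>0$. When $\theta_1\theta_2\le0$ it follows from (7). This proves (11).

For the last assertion, let (3) hold with $q=1$. Shrink $\varepsilon$ so that $\mathcal G(0)-\bar x$ agrees with a cone on $\mathbb B_\varepsilon(0)$. For $\alpha\in(0,1)$, each $x\in\mathcal G(0)\cap\mathbb B_{\alpha\varepsilon}(\bar x)$ has the form $(1-\alpha)\bar x+\alpha z$ with $z\in\mathcal G(0)\cap\mathbb B_\varepsilon(\bar x)$. By convexity,

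$$d(x,\mathcal G(\theta))\le(1-\alpha)\,d(\bar x,\mathcal G(\theta))+\alpha\kappa|\theta|.$$

Hence $\operatorname{liplsc}^*\mathcal G\le(1-\alpha)\operatorname{liplsc}\mathcal G+\alpha\kappa$. Let $\alpha\downarrow0$ and use (6). □

For finite systems, the calmness modulus can be removed from (11). This gives an analogue of [2, Corollary 1] along curves.

**Theorem 2.** *In (1), let $T$ be finite, and let the coefficients be definable and differentiable at $0$ (for instance, analytic). Then, at every $\bar x\in\mathcal G(0)$,*

$$\operatorname{clm}\mathcal G\le\operatorname{liplsc}\mathcal G\le\operatorname{liplsc}^*\mathcal G=\operatorname{lip}\mathcal G.$$

*If $\mathcal G$ is Lipschitz-lsc\* at $(0,\bar x)$, the last three moduli coincide.*

**Proof.** By Theorem 1 and (6), it suffices to prove the first inequality. Let $\kappa>\operatorname{liplsc}\mathcal G$. For small $\theta$, choose $w_\theta$ with $\bar x+w_\theta\in\mathcal G(-\theta)$ and $\|w_\theta\|\le\kappa|\theta|$.

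Put $g_t(\theta,x):=a_t(\theta)'x-b_t(\theta)$, and let $(\theta,x)\to(0,\bar x)$ with $x\in\mathcal G(\theta)$ and $\theta\neq0$. If $g_t(0,\bar x)<0$, then eventually $g_t(0,x+w_\theta)<0$. If $g_t(0,\bar x)=0$, we add the inequalities $g_t(\theta,x)\le0$ and $g_t(-\theta,\bar x+w_\theta)\le0$ to get

$$g_t(0,x+w_\theta)\le-g_t(\theta,\bar x)-g_t(-\theta,\bar x)+O(|\theta|)\,(\|x-\bar x\|+\|w_\theta\|)=o(|\theta|).$$

By Hoffman's bound [5], there is a constant $H$ such that $d(z,\mathcal G(0))\le H\max_t\max\{g_t(0,z),0\}$ for all $z$. Thus $d(x+w_\theta,\mathcal G(0))=o(|\theta|)$, and $d(x,\mathcal G(0))\le\kappa|\theta|+o(|\theta|)$. □

Without polyhedrality, (11) can fail even when all the moduli are finite.

**Example 4.** Fix $c>0$ and put $s:=(c\theta)^{1/3}$. Let $\mathcal G(\theta)$ be the epigraph of

$$\psi_\theta(\xi):=\max\{\xi^2,\ 2s\xi-s^2+s^4\}=\xi^2+\max\{0,\ s^4-(\xi-s)^2\},$$

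and let $\bar x=0$. Since $s^4=o(|\theta|)$, we have $\operatorname{clm}\mathcal G=\operatorname{liplsc}^*\mathcal G=0$. Where $|\xi-s|<s^2$,

$$\partial_\theta\psi_\theta(\xi)=\frac{c\,(4s^3+2(\xi-s))}{3s^2},$$

and elsewhere $\psi_\theta(\xi)=\xi^2$. The slopes of $\psi_\theta$ tend to zero as $(\theta,\xi)\to0$, so distances to the epigraph are asymptotically vertical. Hence $\operatorname{lip}\mathcal G=\limsup|\partial_\theta\psi_\theta(\xi)|=2c/3$, which can be any positive number.

Here a shallow cut slides quickly along a curved boundary. Section 4 bounds the instability that any definable convex family can show, and Sections 5 and 6 approach that bound with such cuts.

## 4. The Hölder order for arbitrary nominal sets

**Theorem 3.** *Let $\mathcal G$ be definable with closed convex values, and pseudo-Hölder\* of order $q\in(0,2]$ at $(0,\bar x)$.*

*(i) There are a neighborhood $V$ of $\bar x$ and a continuous function $\varphi$ on some set $0<|\theta|<\theta_0$ such that $\operatorname{lip}\mathcal G(\theta,x)\le\varphi(\theta)$ for all $x\in\mathcal G(\theta)\cap V$, and*

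$$\varphi(\theta)=o(|\theta|^{q/2-1}),\qquad\int_{-\theta_0}^{\theta_0}|\theta|^{1-q}\varphi(\theta)^2\,d\theta<\infty.$$

*(ii) $\mathcal G$ has the Aubin property of order $\gamma=2q/(q+2)$ at $(0,\bar x)$, with an arbitrarily small constant.*

*In particular, for $q=1$ the function $\varphi$ is square integrable and $\gamma=2/3$.*

**Proof.** The assertions do not depend on the norm, so we take the Euclidean one. Let $\kappa,\varepsilon$ satisfy (3) and (4), and let $V$ be the open ball of radius $\varepsilon/8$ around $\bar x$.

(i) For small $\theta>0$ define, with $\sup\emptyset:=0$,

$$\varphi(\theta):=\sup\{|\partial_\theta f(\theta,x)|\ :\ x\in V,\ (\theta,x)\in U\},\qquad\psi(\theta):=\min\{\varphi(\theta),1/\theta\}.$$

By (D1), $\psi$ is either zero near $0$ or positive near $0$. In the first case the two estimates for $\varphi$ are trivial. In the second, choose a definable $x(\theta)\in V$ with $(\theta,x(\theta))\in U$ and $|\partial_\theta f(\theta,x(\theta))|\ge\psi(\theta)/2$. Take $y,u$ from Lemma 2, so that $\psi\le2|u'\dot y|$. By (10), $y(\theta)\in\mathbb B_{\varepsilon/2}(\bar x)$ for small $\theta$.

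For $0<\delta\le\theta/2$, inequalities (8) and (7) give

$$u(\theta)'\big(y(\theta\pm\delta)-y(\theta)\big)\le d\big(y(\theta\pm\delta),\mathcal G(\theta)\big)\le4\kappa\theta^q.$$

Put $M(\theta):=\max\{\|\ddot y(s)\|:\theta/2\le s\le3\theta/2\}$. Taylor's formula, used with both signs, yields

$$|u(\theta)'\dot y(\theta)|\le\frac{4\kappa\theta^q}{\delta}+\frac{\delta M(\theta)}2.$$

Let $\omega(\theta):=\theta^2M(\theta)+4\theta^q$, and choose $\delta:=\theta^{1+q/2}\omega(\theta)^{-1/2}\le\theta/2$. Then

$$\psi(\theta)\le(8\kappa+1)\,\theta^{q/2-1}\,\omega(\theta)^{1/2}.\tag{12}$$

The components of $\ddot y$ are monotone near $0$, so

$$M(\theta)\le\sum_{i=1}^n\big(|\ddot y_i(\theta/2)|+|\ddot y_i(3\theta/2)|\big).$$

By Lemma 1(i), $\omega\to0$ and $\omega(\theta)/\theta$ is integrable near $0$. In particular (12) gives $\psi(\theta)<1/\theta$, and hence $\psi=\varphi$, for small $\theta$. Both estimates for $\varphi$ now follow from (12).

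In either case $\varphi$ is finite and, by (D1), continuous for small $\theta>0$. Lemma 2(i) then gives $\operatorname{lip}\mathcal G(\theta,x)\le\varphi(\theta)$ on $\mathcal G(\theta)\cap V$. The same construction applies for $\theta<0$.

(ii) Given $\eta>0$, restrict the parameters to an interval on which $\varphi(\theta)\le\eta|\theta|^{q/2-1}$. For $x\in\mathcal G(\theta_1)\cap V$, put

$$D:=d(x,\mathcal G(\theta_2)),\qquad\Delta:=|\theta_1-\theta_2|,\qquad m:=\min\{|\theta_1|,|\theta_2|\}.$$

If $m\le\Delta$, then (7) gives $D\le5\kappa\Delta^q$. This is $o(\Delta^\gamma)$, because $q>\gamma$.

If $m>\Delta$, the two parameters have the same sign. From (7) and Lemma 2(i),

$$D\le5\kappa m^q\qquad\text{and}\qquad D\le\eta\,m^{q/2-1}\Delta.$$

Take the geometric mean with weights $1-\gamma$ and $\gamma$. Since $q(1-\gamma)+\gamma(q/2-1)=0$, we obtain $D\le(5\kappa)^{1-\gamma}\eta^\gamma\Delta^\gamma$. □

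## 5. Sharpness under RHS perturbations

We now show that any failure of polyhedrality in a semialgebraic nominal set makes the order in Theorem 3 optimal. The first step is to find a curved arc in the relative boundary that ends at $\bar x$.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be closed, convex and semialgebraic, with $0$ in its relative interior. Suppose that $K$ is not polyhedral at $\bar x\in K$. Then there are bounded semialgebraic curves $y,u$ and an integer $N\ge1$ such that $y(s)\to\bar x$ as $s\downarrow0$ and, for all small $s>0$,*

$$y(s)\in K,\qquad u(s)'y(s)=1=\max_{z\in K}u(s)'z,$$

$$1-u(t)'y(s)\ge s^N(t-s)^2\quad\text{whenever }|t-s|\le s^N.\tag{13}$$

**Proof.** We work in the linear span $E$ of $K$. The gauge $p$ of $K$ is finite, sublinear and semialgebraic on $E$, and $K=\{p\le1\}$. We have $p(\bar x)=1$, since otherwise $K$ would agree with $E$ near $\bar x$.

Let $W$ be the set of points near which $p$ is $\mathcal C^2$. It is open, dense, semialgebraic and invariant under positive scaling. For $z\in W$, the linear function with coefficient vector $\nabla p(z)$ minorizes $p$ and agrees with it at $z$. Put

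$$\Gamma_s:=\{\nabla p(z)\mid z\in W,\ \|z-\bar x\|<s\}.$$

If some $\Gamma_s$ were finite, density would give $p(z)=\max_{g\in\Gamma_s}g'z$ near $\bar x$, and $K$ would be polyhedral at $\bar x$. So every $\Gamma_s$ is infinite and, by (D3), has a nonisolated point $g(s)$. We choose $g$ semialgebraic.

If $g$ is not constant near $0$, put $u:=g$. If $g\equiv g_0$ near $0$, choose a semialgebraic $u(s)\in\Gamma_s$ with $0<\|u(s)-g_0\|<s$. In both cases $u$ is not constant near $0$, so $\dot u(s)\ne0$ for small $s$. It is bounded because $p$ is Lipschitz.

Choose a semialgebraic $z(s)\in W$ with $\|z(s)-\bar x\|<s$ and $\nabla p(z(s))=u(s)$, and put $y:=z/p(z)$. Then $y\to\bar x$, $p(y)=1$ and $u=\nabla p(y)$. This gives every assertion except (13).

The Hessian $\nabla^2p(y)$ is positive semidefinite and $\dot u=\nabla^2p(y)\dot y\ne0$, so $\dot u'\dot y>0$. The function $t\mapsto1-u(t)'y(s)$ is nonnegative and vanishes at $t=s$. Hence $\dot u'y\equiv0$, and the second derivative of this function at $t=s$ is $-\ddot u'y=\dot u'\dot y>0$. For each small $s$ there is therefore $\rho\in(0,s/2]$ with

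$$1-u(t)'y(s)\ge\rho\,(t-s)^2\quad\text{whenever }|t-s|\le\rho.$$

Choose $\rho=\rho(s)$ semialgebraic and apply (D4). □

The next observation serves both this section and the following one. Given integers $k,l\ge1$, call an index $t\in[0,1/2]$ *critical for* $\theta$ if $(\theta-t^k)^2<t^{2k+2l}$.

**Lemma 4.** *If $t$ is critical for $\theta$, then $0<t^k<2\theta$. With $s:=\theta^{1/k}$, we also have $t<2s$ and $|t-s|<(2s)^l$.*

**Proof.** Criticality gives $t>0$ and $|\theta/t^k-1|<t^l\le1/2$. Hence $t^k<2\theta$ and $t<2s$. Moreover $|s/t-1|\le|(s/t)^k-1|<t^l$, so $|t-s|<t^{l+1}<(2s)^l$. □

**Theorem 4.** *Let $K\subset\mathbb R^n$ be closed, convex, semialgebraic and not polyhedral at $\bar x\in K$. Let $q\in(0,2]$ and $\gamma>2q/(q+2)$. Then there is a system*

$$\{a_t'x\le b_t+\theta c_t+\theta^2e_t,\ t\in T\},$$

*with compact semialgebraic $T$ and continuous semialgebraic coefficients, such that:*

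*(i) $\mathcal G(0)=K$, and $\mathcal G$ is pseudo-Hölder\* at $(0,\bar x)$ of some order larger than $q$;*

*(ii) $\mathcal G$ does not have the Aubin property of order $\gamma$ at $(0,\bar x)$.*

**Proof.** After a translation, $0$ lies in the relative interior of $K$. Take $y,u,N$ from Lemma 3. Extend $u$ continuously to $0$, and fix a small $t_0\in(0,1/2]$.

For an integer $k$, put $l:=\lfloor qk/2\rfloor+1$, so that $2l/k>q$. As $k\to\infty$, the quotient $2l/(k+l-N-1)$ tends to $2q/(q+2)$. Fix $k$ so large that

$$l>2N\qquad\text{and}\qquad2l<\gamma\,(k+l-N-1).\tag{14}$$

The system has two groups of rows. The first consists of all inequalities $a'x\le b$ that are valid on $K$ and have $(a,b)$ in the Euclidean unit ball. These rows are not perturbed, and they describe $K$. The second group is

$$t^{2k}\big(u(t)'x-1+t^{2l}\big)\le(\theta-t^k)^2,\qquad t\in[0,t_0].\tag{15}$$

Let $T$ be the disjoint union of the two index sets. The system then has the stated form.

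(i) Since $u(t)'x\le1$ on $K$, every noncritical row of (15) holds on $K$. By Lemma 4, $\mathcal G(\theta)=K$ for $\theta\le0$. For small $s>0$, every index critical for $s^k$ satisfies $t^{2l}<(2s)^{2l}$, and so

$$\big(1-(2s)^{2l}\big)K\subset\mathcal G(s^k)\subset K.$$

Thus $\mathcal G$ is pseudo-Hölder\* of order $2l/k$.

(ii) Let $s>0$ be small and put $r:=s+s^{l-N}\le2s$. If $t$ is critical for $s^k$, Lemma 4 and $l>2N$ give

$$\tfrac12s^{l-N}\le|t-r|\le2s^{l-N}\le r^N.$$

By (13),

$$1-u(t)'y(r)\ge\tfrac14s^{2l-N}\ge(2s)^{2l}\ge t^{2l}.$$

So $y(r)$ satisfies the critical rows as well, and $y(r)\in\mathcal G(s^k)$.

For $\theta=r^k$, the row $t=r$ reads $u(r)'x\le1-r^{2l}$. Since $u(r)'y(r)=1$ and $u$ is bounded, there is $c>0$ with

$$d\big(y(r),\mathcal G(r^k)\big)\ge c\,s^{2l}.$$

On the other hand, $0<r^k-s^k\le k(2s)^{k-1}s^{l-N}=O(s^{k+l-N-1})$. As $y(r)\to\bar x$, (14) shows that (5) fails for every $\kappa$ and $\varepsilon$. □

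For $q=1$, the systems of Theorem 4 even satisfy $\operatorname{clm}\mathcal G=\operatorname{liplsc}^*\mathcal G=0$. Theorems 1, 3 and 4 together give a dichotomy.

**Corollary 1.** *Let $K$ be closed, convex and semialgebraic, and let $\bar x\in K$. Consider all semialgebraic systems (1) that have $\mathcal G(0)=K$ and are pseudo-Lipschitz\* at $(0,\bar x)$. The largest $\gamma\le1$ for which all of them have the Aubin property of order $\gamma$ at $(0,\bar x)$ is*

$$\gamma=\begin{cases}1&\text{if $K$ is polyhedral at $\bar x$,}\\ 2/3&\text{otherwise.}\end{cases}$$

## 6. Sharpness under LHS perturbations

The perturbation curve in Theorem 4 is a parabola. In the LHS framework of [2], a straight line is enough, and the data can be written explicitly.

Fix an even integer $k\ge4$ and put $h_t(x):=2tx_1-x_2+1-t^2$. Consider in $\mathbb R^3$ the system

$$\begin{aligned}
h_t(x)&\le0,&&t\in[-1,1],\\
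\pm(x_3-\theta x_2)&\le0,\\
t^{2k}\big(h_t(x)+t^k\big)-t^{2k}x_2-(\theta-2t^k)x_3&\le0,&&t\in[0,1/2].
\end{aligned}\tag{16}$$

Its coefficients are polynomials in $t$. The constant terms do not depend on $\theta$, and the coefficients of $x$ are affine in $\theta$.

**Theorem 5.** *Let $\bar x:=(0,1,0)'$. The feasible set mapping of (16) is pseudo-Lipschitz\* at $(0,\bar x)$, and it fails the Aubin property there for every order $\gamma>2k/(3k-2)$. Hence every order above $2/3$ fails for large $k$.*

**Proof.** We use the Euclidean norm, and apply Lemma 4 with $l:=k/2$. Let $P\subset\mathbb R^2$ be the set described by the first line of (16). The row $t=0$ gives $x_2\ge1$ on $P$. On the plane $x_3=\theta x_2$, the third line becomes

$$t^{2k}\big(h_t(x)+t^k\big)\le(\theta-t^k)^2x_2.$$

So the noncritical rows of the third line follow from the first two lines. Any row of the third line holds if, in addition, $h_t(x)\le-t^k$. No index is critical for $\theta=0$, so $\mathcal G(0)=P\times\{0\}$.

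If $x\in\mathcal G(\theta)$, then $(x_1,x_2,0)'\in\mathcal G(0)$ lies at distance $|\theta|x_2$ from $x$. This gives calmness. If $(x_1,x_2)\in P$, then

$$\big(x_1,\ x_2+2|\theta|,\ \theta(x_2+2|\theta|)\big)'\in\mathcal G(\theta),$$

because $t^k<2\theta$ for critical $t$. This gives the Lipschitz-lsc\* property.

For small $s>0$, put

$$r:=s+2(2s)^l\le2s,\qquad x^s:=\big(r,\ 1+r^2,\ s^k(1+r^2)\big)'.$$

Then $h_t(x^s)=-(r-t)^2$ for all $t$. If $t$ is critical for $s^k$, Lemma 4 gives $|r-t|>(2s)^l>t^l$, so $h_t(x^s)\le-t^k$. Hence $x^s\in\mathcal G(s^k)$, and $x^s\to\bar x$.

The row $t=r$ of the third line forces $h_r\le-r^k$ on $\mathcal G(r^k)$. Since $h_r(x^s)=0$ and $\|\nabla h_r\|\le2$,

$$d\big(x^s,\mathcal G(r^k)\big)\ge s^k/2,\qquad\text{while}\qquad r^k-s^k=O(s^{3k/2-1}).$$

Thus (5) requires $\gamma(3k/2-1)\le k$. □

Three variables are necessary for such an example. The proof reduces to Robinson's argument with a Slater point [10].

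**Proposition 1.** *Let the coefficients in (1) be affine in $\theta$.*

*(i) If $\operatorname{int}\mathcal G(0)\ne\emptyset$ and $\mathcal G$ is Lipschitz-lsc\* at $(0,\bar x)$, then it has the Aubin property there.*

*(ii) If $n\le2$ and $\mathcal G$ is definable and pseudo-Lipschitz\* at $(0,\bar x)$, then it has the Aubin property there.*

**Proof.** (i) Let (3) hold with $q=1$, and write $g_t(\theta,x):=a_t(\theta)'x-b_t(\theta)$. Choose a ball $\mathbb B_{2\rho}(\hat x)\subset\mathcal G(0)\cap\mathbb B_\varepsilon(\bar x)$, and put $\theta_0:=\min\{\varepsilon,\rho/\kappa\}$. For $|\theta|\le\theta_0$ and $z$ in this ball, (3) gives $g_t(\theta,z)\le\rho\|a_t(\theta)\|_*$. Maximizing over $z$ yields the first inequality in

$$\rho\|a_t(\theta)\|_*\le-g_t(\theta,\hat x)\le-2g_t(0,\hat x).$$

The second holds because $g_t(\cdot,\hat x)$ is affine and $g_t(-\theta,\hat x)\le0$.

Rows with $g_t(0,\hat x)=0$ therefore vanish identically. Discard them, and scale the others so that $g_t(0,\hat x)=-1$. The functions $g_t$ are now uniformly bounded on $[-\theta_0,\theta_0]\times\mathbb B_\varepsilon(\bar x)$. Being affine in $\theta$, they have a common Lipschitz constant $C$ in $\theta$ there. Moreover, $g_t(\theta,\hat x)\le-1/2$ for $|\theta|\le\theta_0/2$.

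For small $\theta_1,\theta_2$ and $x\in\mathcal G(\theta_1)\cap\mathbb B_\varepsilon(\bar x)$, it follows that $x+2C|\theta_1-\theta_2|(\hat x-x)\in\mathcal G(\theta_2)$. This gives the Aubin property.

(ii) For $n\le2$, a closed convex set with empty interior is polyhedral. So either (i) or Theorem 1 applies. □

## 7. Conclusions

The table collects the results for systems (1) with one real parameter and definable data.

| Setting | Assumption at $(0,\bar x)$ | Conclusion |
|---|---|---|
| $T$ finite, coefficients differentiable at $0$ | none | $\operatorname{lip}=\operatorname{liplsc}^*$ |
| $\mathcal G(0)$ polyhedral at $\bar x$ | none | $\operatorname{lip}=\max\{\operatorname{clm},\operatorname{liplsc}^*\}$ |
| any $\mathcal G(0)$ | pseudo-Lipschitz\* | Aubin property of order $2/3$ |
| any $\mathcal G(0)$ | pseudo-Hölder\* of order $q\in(0,2]$ | Aubin property of order $2q/(q+2)$ |

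- The first row carries the equality of moduli in [2] over to finite systems perturbed along any analytic curve. It fails for two parameters, and for general $\mathcal C^\infty$ curves (Example 2).
- The orders in the last two rows are optimal at every nonpolyhedral point of every closed convex semialgebraic set (Theorem 4). At such a point, no bound on $\operatorname{lip}\mathcal G$ in terms of the other three moduli is possible, since they can all vanish while $\operatorname{lip}\mathcal G=\infty$.
- At such a point, the pseudo-Hölder\* property of order $q$ guarantees the ordinary Aubin property exactly when $q\ge2$.
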